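\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newenvironment{pf}{\par\noindent{\em Proof:}\ }{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Cre}{C^{\tt reuse}}
\newcommand{\Cav}{C^{\tt avg}}
\newcommand{\Cmx}{C^{\tt max}}
\def\e{\varepsilon}

\begin{document}

\title{Binary Causal-Adversary Channels with a Reused Codebook or Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal jammer reads an $n$-bit codeword one bit at a time and, as he reads, flips ($p<1/4$) or erases ($p<1/2$) up to a $p$-fraction of it. For a public code and an otherwise unrestricted jammer the capacity $C(p)$ is known, and can be smaller than the capacity $S(p)$ under random noise. We ask how much of the code the jammer must have seen, and how much he must be able to remember, to cause this loss.

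First, let a stateless sender and receiver reuse one secret codebook, specified by a sufficiently long key, and let the jammer overhear $2^{sn}$ codewords. For both flips and erasures, we show that the capacity is $S(p)$ if $s<C(p)$ and $C(p)$ if $s>C(p)$. We also determine the effect of a shorter key.

Second, let the code be public and let the jammer have $sn$ bits of memory. For erasures and $s<1-2p$, we show that the capacity is $1-p$ under average error and $\max\{1-p-s,1-2p\}$ under maximal error. For $s>1-2p$ it is $1-2p$ under both. For flips we obtain a partial result: the average-error capacity is $1-H(p)$ whenever $s<(1-2p)(1-H(p/(1-2p)))$.
\end{abstract}

\section{Introduction}

Alice sends Bob a message encoded in $n$ bits. A jammer, Calvin, may corrupt $pn$ of them, but he must decide the fate of each bit before he sees the next one. Langberg, Jaggi and Dey~\cite{ljd} showed that such a {\em causal} jammer can do more harm than random noise. In their {\em wait-and-push} attack, Calvin listens to a prefix of the transmission, finds a second codeword with the same prefix, and moves the remaining bits halfway towards it. Later work refined the attack and determined the capacity $C(p)$, both for bit-flips and for erasures~\cite{djls,bs,cjl}.

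The attack makes two demands on Calvin. He must know enough of the codebook to find the second codeword, and he must remember the prefix while he waits. In this work we ask how much of each resource he really needs.

The first question is suggested by a passage of~\cite{ljd} on {\em multiple codebooks}. There Alice tries to confuse Calvin by picking a codebook at random and keeping it for several messages. The authors observe that this fails if she keeps it for too many, because Calvin then learns which codebook is in use. How many is too many? We study this in the setting most favorable to Alice, in which Bob knows her choice from the start. As in~\cite{ljd}, the encoder and decoder act on one block at a time and keep no state. A secret codebook used once achieves the capacity $S(p)$ of random noise. A codebook that has leaked entirely achieves at most $C(p)$.

We show that, when $C(p)<S(p)$, the passage from one to the other is a single jump, located at the causal capacity itself. With a long enough key, a secret codebook supports every rate below $S(p)$ for about $2^{C(p)n}$ uses. With any larger exponent it supports no rate above $C(p)$. For example, for bit-flips with $p=0.2$ the capacity falls from about $0.278$ to about $0.176$ after about $2^{0.176n}$ uses. At that moment Calvin has seen an exponentially small fraction of the codebook.

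For the second question the code is public and Calvin has $sn$ bits of memory. On the erasure channel, wait-and-push stores about $(1-2p)n$ bits. We show that under average error this is optimal in a strong sense. A jammer with $s<1-2p$ cannot lower the capacity below that of random erasures at all, even with unlimited advance study of the code. We also determine the erasure capacity when he knows the message. For bit-flips we give an explicit range of linear memory in which Calvin is no worse than random noise, but we do not determine the threshold.

\section{Model}

Logarithms are binary, $H$ denotes entropy, and $d$ denotes Hamming distance. For a word $x$, we write $x^t$ for its first $t$ symbols and $x^{>t}$ for the rest. We treat two channels side by side. On the {\em flip channel} a corruption inverts a bit, $0<p<1/4$, and
\begin{align*}
S(p)&=1-H(p),\\
C(p)&=\min_{0\le\beta\le p}\ \frac{1-4p}{1-4\beta}\,\bigl(1-H(\beta)\bigr),\\
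\sigma(p)&=(1-2p)\Bigl(1-H\Bigl(\frac{p}{1-2p}\Bigr)\Bigr).
\end{align*}
On the {\em erasure channel} a corruption replaces a bit by $\bot$, $0<p<1/2$, and
$$S(p)=1-p,\qquad C(p)=\sigma(p)=1-2p.$$
In both cases $C$ is continuous, $C\le S$, and $\sigma<S$.

A word $z\in\{0,1\}^n$ is {\em compatible} with a received word $y$ if at most $pn$ corruptions turn $z$ into $y$. For every fixed $y$ and uniform $Z$,
\begin{equation}
\Pr[Z\text{ is compatible with }y]\le 2^{-S(p)n}.
\label{eq:vol}
\end{equation}

\noindent{\bf Alice:} At rate $R$, her message $U$ is uniform on a set of size $M=\lceil 2^{Rn}\rceil$. Her codeword $X\in\{0,1\}^n$ is a function of $U$, of fresh private coins, and of the key if there is one. A code without key or coins is {\em deterministic}.

\noindent{\bf Calvin/Channel:} A {\em strategy} is a map $g$ from transmitted words to received words with two properties. The $i$th symbol of $g(x)$ depends only on $x^i$, and every $x\in\{0,1\}^n$ is compatible with $g(x)$. Calvin knows the encoder and decoder, and may pick his strategy at random. Bob receives $Y=g(X)$. We limit Calvin in one of two ways. Throughout, $s,\kappa>0$ are constants.

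\noindent{\em Reuse model:} Alice and Bob share a random key $K$ of at most $2^{\kappa n}$ bits. Calvin knows its distribution but not its value. Before picking $g$ he sees $N=\lfloor2^{sn}\rfloor$ earlier codewords $X_1,\dots,X_N$. These are produced with the same key, from independent uniform messages and independent coins. His memory and computation are unlimited.

\noindent{\em Memory model:} There is no key. The strategy must be computed by a machine with at most $2^{sn}$ states and a fixed initial state. The decision at time $i$ and the next state are functions of $i$, the current state and $x_i$. These functions may depend arbitrarily on the code and on coins tossed in advance.

\noindent{\bf Bob:} His estimate $\hat U$ is a possibly randomized function of $Y$ and the key, if any.

\noindent{\bf Code parameters:} The {\em average error} is the largest value of $\Pr[\hat U\ne U]$ that Calvin can cause. The {\em maximal error} is the largest value of $\Pr[\hat U\neq U\mid U=u]$, over messages $u$ and over Calvin's choices. In the latter case his strategy may thus depend on the message. A rate is {\em achievable} if the error can be made to tend to $0$ as $n\to\infty$, and the {\em capacity} is the supremum of achievable rates. We write $\Cre(s,\kappa)$ for the average-error capacity in the reuse model. We write $\Cav(s)$ and $\Cmx(s)$ for the two capacities in the memory model.

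\noindent{\bf Remark:} The absence of state is essential in the reuse model. With a synchronized counter, Alice and Bob could use a different part of the key for every message, and no codebook would be reused.

\section{Related work and our results}

The bound $\min\{1-H(p),1-4p\}$ of~\cite{ljd} was improved to $C(p)$ by Dey, Jaggi, Langberg and Sarwate~\cite{djls}. Their {\em babble-and-push} attack adds random noise during the waiting phase. For flips, $C(p)<S(p)$ exactly when $p$ exceeds $p_0\approx0.0804$. Bassily and Smith~\cite{bs} proved the bound $1-2p$ for erasures. Chen, Jaggi and Langberg matched both bounds, and we use their result in the following form.

\smallskip
\noindent{\bf Fact} (\cite[Theorems 1.1 and 1.2]{cjl}){\bf .} {\em On either channel, every rate below $C(p)$ is achievable under maximal error against all causal strategies, with private coins and no key.}
\smallskip

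Their formula for flips is a minimum over $\bar p\in[0,p]$. It becomes ours on setting $\beta=\bar p/(1-4(p-\bar p))$. General alphabets are studied in~\cite{zjls}. In all of these works Calvin knows the whole code and has unlimited memory.

A key used once achieves $1-H(p)$ even against a non-causal jammer~\cite{lipton,langberg}. Micali, Peikert, Sudan and Wilson~\cite{mpsw} treat repeated use against polynomial-time jammers, by means of signatures and a counter. Online jammers with bounded memory were introduced by Guruswami and Smith~\cite{gs}. For flips with $p<1/4$, Shaltiel and Silbak achieve $1-H(p)$ with explicit codes against memory $n^{\delta}$~\cite{ss1}, and with Monte-Carlo constructions against polynomial-size circuits~\cite{ss2}. The random coding argument of~\cite{ss2} extends to families of $2^{2^{\alpha n}}$ channels for a small constant $\alpha>0$. Jammers with computationally bounded observations are studied in~\cite{rwl}. To our knowledge, none of these works locates a threshold in the number of reuses or in the amount of linear memory. Our codes, unlike those of~\cite{gs,ss1,ss2}, are not efficient.

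\begin{theorem}[Reused codebook]
\label{the:reuse}
On both the flip channel and the erasure channel,
$$
\Cre(s,\kappa)=\begin{cases}S(p)&\text{if } s<\min\{\kappa,C(p)\},\\ C(p)&\text{if } s>\min\{\kappa,C(p)\}.\end{cases}
$$
\end{theorem}

In the first case the error is exponentially small. This remains true if Calvin adaptively chooses the $N$ earlier messages and also the current one, provided that the current one is new. When $s>C(p)$, our attack uses nothing about the code beyond its rate and the overheard words.

\begin{theorem}[Bounded memory, erasures]
\label{the:erase}
On the erasure channel, if $s<1-2p$ then
$$\Cav(s)=1-p,\quad \Cmx(s)=\max\{1-p-s,\,1-2p\}.$$
If $s>1-2p$ then $\Cav(s)=\Cmx(s)=1-2p$.
\end{theorem}

\begin{theorem}[Bounded memory, flips]
\label{the:flip}
On the flip channel, if $s<\sigma(p)$ then $\Cav(s)=1-H(p)$ and $\Cmx(s)\ge1-H(p)-s$.
\end{theorem}

For $s<\sigma(p)$, the average-error rates in Theorems~\ref{the:erase} and~\ref{the:flip} are achieved by deterministic codes with exponentially small error. We make no claim when $s$ equals a threshold.

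\subsection{Outline of proof techniques}

All our capacities are at most $S(p)$. Indeed, Calvin can corrupt each bit independently with probability slightly below $p$, stopping if his budget runs out. This needs neither memory nor knowledge of the code, and the usual converse for memoryless channels holds for every value of the key. We do not return to this bound.

For the attack in Theorem~\ref{the:reuse} we start from babble-and-push~\cite{djls}, which needs a single sample from Bob's posterior. Calvin approximates that sample by reweighting the words he has overheard. This is the likelihood encoder of~\cite{scp}, and we analyze it with Jensen's inequality as in~\cite{yag}. The number of words required is exponential in the information that Bob has received when the push begins, which is at most about $C(p)n$ bits. Short keys are handled by the chain-rule argument familiar from authentication theory~\cite{maurer}.

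For the codes, we divide the wrong codewords into those Calvin knows and those he does not. The latter behave as they do under random noise, which permits rate $S(p)$. To use the former, he must steer a fresh random word towards a set of about $2^{sn}$ targets. In the reuse model the targets are random, and we adapt the prefix list-decoding of~\cite{cjl}. Two things differ here. Bob's own prefix lists may be exponentially long, and he does not know which codewords are targets. He therefore ranks all compatible codewords by a stopping time, and short lists appear only in the analysis.

In the memory model Calvin can choose his targets. We prove a steering bound for {\em arbitrary} target sets (Lemma~\ref{lem:steer}), using a potential function in the style of the weighted majority algorithm~\cite{lw}. Steering problems of this kind go back to~\cite{lls}, and the lemma plays the role of {\em evasiveness} in~\cite{ss1,ss2}. A covering argument then turns it into a doubly exponential tail bound, which allows a union bound over all machines.

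\section{Proof of Theorem~\ref{the:reuse}}

We begin with the steering bound, which is used in this section and the next. Throughout, $n$ is sufficiently large.

\begin{lemma}
\label{lem:steer}
Let $s<\sigma(p)$, let $A$ be any set of at most $2^{sn}$ words, and let $g$ be any strategy. If $X$ is uniform on $\{0,1\}^n$, then the probability that some $a\in A$ is compatible with $Y=g(X)$ is at most $e^{-(\sigma(p)-s)^2n/2}$.
\end{lemma}

\begin{pf}
For erasures set $\lambda=\rho=0$, with the convention $0^0=1$. For flips set $\lambda=p/(1-3p)<1$ and $\rho=p\log(1/\lambda)$. Let $\mu=2\log(2/(1+\lambda))\in(0,2]$. Then
\begin{equation}
\mu(1/2-p)-\rho=\sigma(p).
\label{eq:sigma}
\end{equation}
For erasures this is immediate. For flips put $q=p/(1-2p)$, so that $\lambda=q/(1-q)$. The left side becomes $(1-2p)[1+\log(1-q)+q\log(q/(1-q))]$, which is $(1-2p)(1-H(q))$.

Let $e_t(a)$ be the number of $i\le t$ with $Y_i=1-a_i$, and define
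$$Z_t=\sum_{a\in A}\lambda^{e_t(a)}.$$
This sequence is nonincreasing. Suppose that $Z_{t-1}>0$. For $b\in\{0,1\}$, let $F_b$ be the value that $Z_t/Z_{t-1}$ would take if $Y_t=b$. By causality, $F_0$ and $F_1$ are determined by $X^{t-1}$. Also $F_0+F_1=1+\lambda$, so $F_0F_1\le2^{-\mu}$. Define
$$G_t=\min\{\mu,\ \log(1/F_{X_t})\}\in[0,\mu].$$
If $Z_{t-1}=0$, set $G_t=\mu$.

Given $X^{t-1}$, the two possible values of $G_t$ sum to at least $\mu$. Indeed, either one of them equals $\mu$, or their sum is $\log(1/(F_0F_1))$. Hence $\E[G_t\mid X^{t-1}]\ge\mu/2$.

Now suppose that some $a\in A$ is compatible with $Y$. Then $Z_n\ge2^{-\rho n}$. At an uncorrupted position $G_t\le\log(Z_{t-1}/Z_t)$, and at a corrupted one $G_t\le\mu$. Using~(\ref{eq:sigma}),
$$\sum_{t=1}^n G_t\le\mu pn+\log\frac{Z_0}{Z_n}\le\frac{\mu n}{2}-(\sigma(p)-s)n.$$
By the Azuma--Hoeffding inequality this has probability at most $e^{-2(\sigma(p)-s)^2n/\mu^2}$, and $\mu\le2$.
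\end{pf}

\noindent{\bf Calvin's attack.}
Let $R>C(p)$. Choose $p^-\in(0,p)$ with $C(p^-)<R$, and put $\gamma=p-p^-$. For flips, let $\beta$ attain the minimum defining $C(p^-)$, and let $\ell=\lceil n(1-4p^-)/(1-4\beta)\rceil$. For erasures, let $\beta=0$ and $\ell=\lceil(1-2p^-)n\rceil$. In both cases $\ell\le n$ and
\begin{equation}
\ell(1-H(\beta))\le C(p^-)n+1.
\label{eq:info}
\end{equation}

Fix a value of the key, and let $P$ be the resulting law of $X$. We first describe the {\em ideal attack} of a jammer who knows $P$. He flips each of the first $\ell$ bits independently with probability $\beta$, producing $V=Y^\ell$. Let $W(v|x)$ be the probability that $V=v$ given $X=x$, and let $Q$ be the law of $V$. He then draws a word $X'$ from the posterior $P(\cdot|V)$. At each later position where $X$ and $X'$ differ, he outputs a uniform bit (flips) or $\bot$ (erasures). He stops if his budget runs out.

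This is essentially the attack of~\cite{ljd,djls,bs}. We include a short analysis because we need a bound that is uniform over keys. For any fixed $\eta>0$, set $\theta=2^{-\ell H(\beta)+\eta n}$. The law of large numbers, applied to the noise, gives
\begin{equation}
\Pr[W(V|X)>\theta]=o(1).
\label{eq:typ}
\end{equation}
Here and below, $o(1)$ terms do not depend on the code or the key.

\begin{claim}
\label{claim:ideal}
The ideal attack causes an error with probability at least $\gamma/2-o(1)$.
\end{claim}

\begin{pf}
Extend $X'$ to a pair $(U',X')$ such that, given $V$, the pairs $(U,X)$ and $(U',X')$ are independent and identically distributed. Ignore the budget for the moment. The joint law of the two pairs and $Y$ is then invariant under exchanging the pairs.

Let $\cal G$ be the event that $U\ne U'$ and that both $X$ and $X'$ are compatible with $Y$. This event is also invariant, and on it $\hat U$ differs from at least one of $U,U'$. So $\Pr[{\cal G},\hat U\ne U]\ge\Pr[{\cal G}]/2$. On $\cal G$ the budget is respected. It therefore suffices to show that $\Pr[{\cal G}]\ge\gamma-o(1)$.

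For all $u,v$ we have $\Pr[U=u,V=v,W(v|X)\le\theta]\le\theta/M$. Multiply by $\Pr[U'=u\mid V=v]$ and sum over $u$ and $v$. With~(\ref{eq:typ}), this gives $\Pr[U=U']\le2^\ell\theta/M+o(1)$. By~(\ref{eq:info}), the bound is $o(1)$ if $\eta<R-C(p^-)$.

Let $D$ be the number of positions after $\ell$ at which $X$ and $X'$ differ. Two independent bits with the same law differ with probability at most $1/2$, so $\E D\le(n-\ell)/2$. By Markov's inequality, with probability at least $\gamma$,
\begin{equation}
D\le(n-\ell)/2+\gamma n.
\label{eq:close}
\end{equation}
For erasures, (\ref{eq:close}) gives $D\le pn$, so both words are compatible with $Y$. For flips, Hoeffding's inequality, applied to each phase, gives $d(X,Y)\le\beta\ell+D/2+\gamma n/2$ with probability $1-o(1)$. By symmetry the same holds for $X'$. Since $\beta\ell+(n-\ell)/4\le p^-n$, under~(\ref{eq:close}) this bound is at most $pn$.
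\end{pf}

The only step of the ideal attack that needs $P$ is the choice of $X'$. We give two substitutes for it. In each, $X'$ is independent of $(U,X)$ given $V$ and the key. Let $\Delta$ be the total variation distance between the law of $X'$ given $V$ and the key, and the posterior $P(\cdot|V)$. The substitution changes the error probability by at most $\E\Delta$.

\begin{claim}
\label{claim:sample}
Suppose that $s>C(p^-)$. Let Calvin take $X'=X_j$ with probability proportional to $W(V|X_j)$, choosing arbitrarily if all these weights vanish. Then $\E\Delta=o(1)$.
\end{claim}

\begin{pf}
Fix $v$ with $Q(v)>0$ and write $w_v(x)=W(v|x)/Q(v)$. Then $P(x|v)=P(x)w_v(x)$ and $\E\, w_v(X_j)=1$. For $x$ with $w_v(x)>0$, symmetry among the samples and Jensen's inequality give
\begin{align*}
\Pr[X'=x\mid v]&\ge NP(x)\,\E\frac{w_v(x)}{w_v(x)+\sum_{j=2}^Nw_v(X_j)}\\
&\ge P(x|v)\,\frac{N}{N+w_v(x)}.
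\end{align*}
Hence $\E\Delta\le\E\min\{1,w_V(X)/N\}$.

We have $Q(V)\ge2^{-\ell-\eta n}$ except with probability at most $2^{-\eta n}$. Together with~(\ref{eq:info}) and~(\ref{eq:typ}), this gives $w_V(X)\le2^{(C(p^-)+2\eta)n+1}$ with probability $1-o(1)$. Taking $2\eta<s-C(p^-)$ completes the proof.
\end{pf}

\begin{claim}
\label{claim:key}
Suppose that $s>\kappa$. Let $\bar P$ be the law of $X$ given $X_1,\dots,X_N$, with the key unknown. Let Calvin draw $X'$ from $\bar P(\cdot|V)$, defined arbitrarily if $V$ is impossible under $\bar P$. Then $\E\Delta=o(1)$, where the expectation is also over the key.
\end{claim}

\begin{pf}
Write $X_{N+1}=X$. Given $K$, the codewords are independent and identically distributed, so
$$I(K;X_{t+1}|X_1,\dots,X_t)=H(X_{t+1}|X_1,\dots,X_t)-H(X_1|K).$$
By stationarity this is nonincreasing in $t$. Its sum over $0\le t\le N$ is at most $H(K)\le2^{\kappa n}$. The term with $t=N$ is therefore $o(1)$. That term is the expected relative entropy of $P$ with respect to $\bar P$. By Pinsker's inequality, the total variation distance $\delta$ between $P$ and $\bar P$ has expectation $o(1)$.

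Fix the key and the overheard words. The laws of $(X,V)$ under $P$ and $\bar P$ are within distance $\delta$, and so are the laws of $V$. By the triangle inequality, $Q(v)P(x|v)$ and $Q(v)\bar P(x|v)$ are within distance $2\delta$. Averaging, and using the convexity of total variation, gives $\E\Delta\le2\E\delta$.
\end{pf}

If $s>C(p)$, we choose $p^-$ so that also $C(p^-)<s$, and apply Claim~\ref{claim:sample}. If $s>\kappa$, we apply Claim~\ref{claim:key}. Either way, every code of rate $R>C(p)$ has error at least $\gamma/2-o(1)$. The Fact supplies codes for all $R<C(p)$. This proves the second case of the theorem.

\medskip
\noindent{\bf Alice's code.}
Now let $s<\min\{\kappa,C(p)\}$ and $s<R<S(p)$. Identify $\{0,1\}^n$ with the field $\mathbb F_{2^n}$, and the messages with $M$ of its elements. The key is a uniformly random polynomial $f$ of degree at most $N+1$, and message $u$ is encoded as $f(u)$. This is the standard use of limited independence for repeated authentication~\cite{wc}. The key has $(N+2)n\le2^{\kappa n}$ bits, and any $N+2$ distinct messages have independent uniform codewords.

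Call a message {\em old} if it was sent earlier, and {\em new} otherwise. The current message is old with probability at most $N/M$, so assume that it is new. Fix Calvin's coins and reveal all the messages to him. Let $A$ be the list of codewords of the distinct old messages. The independence of the codewords has the following consequences, even if the messages are chosen adaptively.
\begin{itemize}
\item Each entry of $A$ is uniform given the preceding entries.
\item Given everything Calvin has seen before the transmission, which determines $g$, the word $X$ is uniform. The codeword of any other fixed new message is uniform and independent of $X$.
\end{itemize}
By~(\ref{eq:vol}), the probability that some wrong new message has a codeword compatible with $Y$ is at most $M2^{-S(p)n}$.

For erasures, Bob outputs the message whose codeword is compatible with $Y$, if it is unique. Since $s<C(p)=\sigma(p)$, Lemma~\ref{lem:steer} excludes the old messages except with exponentially small probability. This completes the proof for erasures.

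For flips, Calvin may be able to make an old codeword compatible, and Bob has to choose. Take $p^+\in(p,1/4)$ with $C(p^+)>s$, and put
$$\zeta=p^+-p,\qquad b(t)=p^+n-(n-t)/4.$$
For a word $z$ compatible with $Y$, let
$$\tau(z)=\min\{t:\ d(z^t,Y^t)\le b(t)\}.$$
Since $b(0)<0$ and $b(n)>pn$, we have $1\le\tau(z)\le n$. Among the messages with compatible codewords, Bob outputs one for which $\tau$ is smallest.

\begin{claim}
\label{claim:list}
Let $L=\lceil2/(C(p^+)-s)\rceil$. With probability at least $1-2^{1-n}$ the following holds for every $t\le n$ and $v\in\{0,1\}^t$: fewer than $L$ entries $a$ of $A$ satisfy $d(a^t,v)\le b(t)$.
\end{claim}

\begin{pf}
We may assume that $b(t)\ge0$. Then $\beta_t=b(t)/t$ lies in $[0,p^+]$, and $t=n(1-4p^+)/(1-4\beta_t)$. A uniform word thus meets the condition with probability at most $2^{-t(1-H(\beta_t))}\le2^{-C(p^+)n}$. The probability that $L$ entries meet it is at most $(N2^{-C(p^+)n})^L\le2^{-2n}$. There are fewer than $2^{n+1}$ pairs $(t,v)$.
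\end{pf}

\begin{claim}
\label{claim:rank}
Suppose that $A$ has the property in Claim~\ref{claim:list}. The probability that some $a$ in $A$ is compatible with $Y$ and has $\tau(a)\le\tau(X)$ is at most $nLe^{-2\zeta^2n}$.
\end{claim}

\begin{pf}
Consider such an $a$, and let $t=\tau(a)$. For both $z=a$ and $z=X$ we have $t-1<\tau(z)$, and so $d(z^{t-1},Y^{t-1})>b(t-1)$. Both words are compatible with $Y$. Hence
$$d(z^{>t},Y^{>t})<pn-b(t-1)=(n-t+1)/4-\zeta n.$$
By the triangle inequality, for large $n$,
\begin{equation}
d(a^{>t},X^{>t})\le(n-t)/2-\zeta n.
\label{eq:suffix}
\end{equation}

Now fix $t$ and condition on $X^t$. By causality this determines $Y^t$, and with it the fewer than $L$ entries $a$ satisfying $d(a^t,Y^t)\le b(t)$. The suffix $X^{>t}$ is still uniform. By Hoeffding's inequality, each of these entries satisfies~(\ref{eq:suffix}) with probability at most $e^{-2\zeta^2n}$. A union bound over the entries and over $t$ proves the claim.
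\end{pf}

In total, Bob errs with probability at most
$$N/M+M2^{-S(p)n}+2^{1-n}+nLe^{-2\zeta^2n},$$
which is exponentially small. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{the:erase} and~\ref{the:flip}}

We use the Chernoff bound in the following form. If $\Sigma$ is a sum of independent random variables with values in $[0,1]$, and $k\ge6\,\E\Sigma$, then
\begin{equation}
\Pr[\Sigma\ge k]\le2^{-k}.
\label{eq:chernoff}
\end{equation}

\noindent{\bf Alice's codes.}
We treat both channels together. Let $s<s'<\sigma(p)$ and $T=\lfloor2^{s'n}\rfloor$. Draw $J$ independent uniform words $c_1,\dots,c_J$, and use them in one of two ways.
\begin{itemize}
\item For average error, take $s'<R<S(p)$ and $J=M$. Each message has one word.
\item For maximal error, take $R<S(p)-s'$ and $J=MT$. Each message has $T$ words, and Alice sends one of them uniformly at random.
\end{itemize}
Bob outputs the message that has a word compatible with $Y$, if there is only one such message.

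In both cases $J\le2^{rn}$ for some constant $r<S(p)$. Set $m=2^{-cn}$, where
$$0<c<\min\{(\sigma(p)-s')^2/2,\ S(p)-r,\ s'-s\}.$$

Fix a strategy $g$ before the code is drawn. Let $\vol$ be the uniform probability measure on $\{0,1\}^n$, and for a word $z$ let
$$B(z)=\{x:\ z\text{ is compatible with }g(x)\}.$$
An error occurs only if the transmitted word lies in $B(c_j)$ for a word $c_j$ of another message. By~(\ref{eq:vol}), $\E\,\vol(B(c_j))\le2^{-S(p)n}$. By Lemma~\ref{lem:steer}, any union of at most $T$ sets $B(z)$ has volume at most $m$. We show that these two facts control the union of all $J$ sets, with a doubly exponentially small failure probability.

\begin{claim}
\label{claim:cover}
With probability at least $1-2^{-T}$, the set $\Gamma=\bigcup_{j\le J}B(c_j)$ has volume at most $2m$.
\end{claim}

\begin{pf}
Let $\delta_j$ be the volume of $B(c_j)\setminus\bigcup_{i<j}B(c_i)$, so that $\vol(\Gamma)=\sum_j\delta_j$. Call $j$ {\em large} if $\delta_j>m/T$. The sets just defined are disjoint. So $T$ large indices would give $T$ sets $B(c_j)$ whose union has volume greater than $m$, which is impossible. There are therefore fewer than $T$ large indices, and their total contribution is at most $m$. It follows that
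$$\vol(\Gamma)\le m+\sum_{j\le J}\min\{\vol(B(c_j)),\ m/T\}.$$
The terms of this sum are independent and lie in $[0,m/T]$. The sum has mean at most $J2^{-S(p)n}\le m/6$. Multiply it by $T/m$ and apply~(\ref{eq:chernoff}) with $k=T$.
\end{pf}

\begin{claim}
\label{claim:one}
Except with probability at most $(M+2)2^{-mT}$ over the code, the error against $g$ is at most $24m$. This refers to average error for the first code and maximal error for the second.
\end{claim}

\begin{pf}
For the first code, reveal the words in order, and let $\Gamma_j=\bigcup_{i<j}B(c_i)$. Consider the event that $\vol(\Gamma_j)\le2m$ and $c_j\in\Gamma_j$. Given the preceding words, it has probability at most $2m$. The number of $j$ for which it occurs is thus stochastically dominated by a binomial variable with parameters $M$ and $2m$. By~(\ref{eq:chernoff}), this number is below $12mM$ except with probability at most $2^{-12mM}$. The same holds with the order of the words reversed. If $\vol(\Gamma)\le2m$, every wrongly decoded message is counted in one of the two orders. The assertion follows from Claim~\ref{claim:cover} and $M\ge T$.

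For the second code, fix a message $u$, and let $\Gamma^{u}\subseteq\Gamma$ be the union of the sets $B(c_j)$ over the words of the other messages. The $T$ words of $u$ are independent of $\Gamma^u$. Given that $\vol(\Gamma^u)\le2m$, the probability that at least $12mT$ of them lie in $\Gamma^u$ is at most $2^{-12mT}$. Take a union bound over $u$, and use Claim~\ref{claim:cover}.
\end{pf}

There are at most $(2k)^{2kn}$ machines with $k$ states. Thus Calvin has $2^{O(n^22^{sn})}$ strategies, and this family does not depend on the code. On the other hand, $mT\ge2^{(s'-c)n-1}$ and $s'-c>s$. By a union bound, some code has error at most $24m$ against all these strategies, and hence against every mixture of them.

Letting $s'$ decrease to $s$, we obtain $\Cav(s)=S(p)$ and $\Cmx(s)\ge S(p)-s$ for all $s<\sigma(p)$. This proves Theorem~\ref{the:flip}. Together with the Fact, it also gives all the lower bounds in Theorem~\ref{the:erase}.

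\medskip
\noindent{\bf Calvin's attacks.}
It remains to prove the upper bounds for erasures. Here $\beta=0$, so the ideal attack is wait-and-push. Calvin can toss his coins in advance by drawing one word from $P(\cdot|v)$ for every possible prefix $v$. He then needs to remember only the prefix and the number of erasures made so far. This takes at most $2^\ell(n+1)$ states.

If $s>1-2p$ and $R>1-2p$, choose $p^-<p$ with $1-2p^-<\min\{s,R\}$. The attack fits in Calvin's memory, and Claim~\ref{claim:ideal} shows that $R$ is not achievable. Hence $\Cmx(s)\le\Cav(s)\le1-2p$.

The last claim covers smaller memories. Its idea is that a code of high rate has little room for private randomness, so a jammer who knows the message has little to remember.

\begin{claim}
\label{claim:max}
On the erasure channel, $\Cmx(s)\le\max\{1-p-s,\,1-2p\}$ for every $s>0$.
\end{claim}

\begin{pf}
Let $R$ exceed the right side. Choose $p^-\in(p/2,p)$ with $R>1-2p^-$, and $s^-\in(0,s)$ with $R>1-p-s^-$. Define $\ell$ and $\gamma$ as before. Consider a code of rate $R$ with maximal error $\e$. Call $v\in\{0,1\}^\ell$ {\em heavy} for $u$ if
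$$\Pr[X^\ell=v\mid U=u]\ge2^{-s^-n}.$$
Let $\cal L$ be the event that $X^\ell$ is not heavy for $U$.

First let Calvin erase the last $\lfloor pn\rfloor$ bits, which needs no memory. Bob sees $X^k$, where $k=n-\lfloor pn\rfloor\ge\ell$. Every value of $(U,X^k)$ belonging to $\cal L$ has probability less than $2^{-s^-n}/M$. Summing over the $2^k$ possible observations gives
$$\Pr[{\cal L},\ \hat U=U]\le2^{k-s^-n}/M=o(1).$$
Therefore $\Pr[{\cal L}]\le\e+o(1)$.

Next, for each message $u$, consider the following machine. While $i\le\ell$, it remembers $x^i$ as long as $x^i$ extends to a word that is heavy for $u$. If this ever fails, it moves to an idle state and erases nothing. If $x^\ell$ is heavy, it continues as in the ideal attack. There are at most $2^{s^-n}$ heavy words, so at most that many prefixes must be distinguished at any one time. Thus $(2^{s^-n}+1)(n+1)\le2^{sn}$ states suffice.

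Outside $\cal L$, the machine for $U$ agrees with the ideal attack. Averaging over $U$ and using Claim~\ref{claim:ideal}, we get $\e\ge\gamma/2-\Pr[{\cal L}]-o(1)$. It follows that $\e\ge\gamma/4-o(1)$, so $R$ is not achievable.
\end{pf}

This completes the proof of Theorem~\ref{the:erase}. \hfill$\blacksquare$

\section{Conclusions}

The causal capacity $C(p)$ measures the cost of jamming as well as its effect. With a stateless encoder and decoder and a long key, Calvin must overhear about $2^{C(p)n}$ codewords before he can do better than random noise. With any larger exponent he does as well as if the code were public. On the erasure channel under average error, the same jump occurs at $C(p)n$ bits of memory. The codes in the memory model rely only on the number of Calvin's strategies. For $s<\sigma(p)$ they therefore also exist for causal jammers computed by circuits of size $2^{sn}$.

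The main question we leave open is the memory threshold for flips when $p_0<p<1/4$. Theorem~\ref{the:flip} gives only a lower bound on it. The proof of Theorem~\ref{the:reuse} does not carry over, because a jammer who studies a public code can choose targets that violate Claim~\ref{claim:list}. We also leave open the behavior exactly at the thresholds, and the construction of explicit codes for the range of memory treated here.

\end{document}
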